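\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=1.1in,top=1.3in,right=1.1in,bottom=1in]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Pa}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bX}{\boldsymbol{\Xi}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Ind}{\operatorname{Ind}}
\newcommand{\HS}{\mathrm{HS}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title[Finding and sampling critical points of random sections]{Finding and sampling critical points of random holomorphic sections over complex projective space}
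\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Gaussian random holomorphic section of $\mathcal{O}(N)\to\C\Pa^m$, $N\ge3$, has exponentially many critical points in the dimension $m$. We show that, in the real number model of computation, one of them can be found in average time polynomial in the number of coefficients. We also show that, for every fixed $k$ and $\delta>0$, the uniform distribution on the critical points of Morse index at most $m+k$ can be sampled in polynomial time, with total variation error at most $\delta$ on average over the section. In the second result the exponent of the running time depends on $k$ and $\delta$.
\end{abstract}

\maketitle

\section{Introduction and main results}

This paper concerns the cost of computing critical points of a Gaussian $SU(m+1)$ polynomial of degree $N$. These are the zeros of $\nabla s$, where $s$ is a random holomorphic section of $\mathcal{O}(N)\to\C\Pa^m$ and $\nabla$ is the Chern connection. Douglas, Shiffman and Zelditch~\cite{DSZ1,DSZ2} studied them as a model for the supersymmetric vacua of string theory. Baugher~\cite{Ba} and Garcia~\cite{Ga} counted them in high dimension. For fixed $N$ their expected number is $(N-1)^{m+o(m)}$, and this rate is already attained by the points of index $m+k$ for any fixed $k\geq0$.

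The vacuum selection problem asks for more than a count. Given the coefficients of $s$, one would like to produce a vacuum, and preferably an unbiased one. For fixed $N$ there are $O(m^N)$ coefficients and exponentially many vacua, so listing them all is too expensive. Denef and Douglas~\cite{DD} raised the question of the computational complexity of finding vacua, and they and Halverson and Ruehle~\cite{HR} proved worst-case hardness results in related models. We show that in the Gaussian model a vacuum can be found in average polynomial time, and that the vacua of the lowest indices can be sampled almost uniformly in polynomial time.

For systems of holomorphic equations, finding a zero in average polynomial time is Smale's 17th problem. Following Shub and Smale~\cite{SS}, it was solved by homotopy methods in Beltr\'an and Pardo~\cite{BP}, B\"urgisser and Cucker~\cite{BC} and Lairez~\cite{La}; see \cite{ABBCS,Br} for eigenpairs of complex matrices and tensors. These methods use the fact that a generic path of systems induces a bijection of solutions. The equation $\nabla s=0$ is not holomorphic, and there is no such bijection: as $s$ moves, critical points are created and destroyed in pairs. For real systems of independent Gaussian equations, Montanari and Subag~\cite{MS1} give polynomial time algorithms, which in bounded degree need many more unknowns than equations; see also \cite{MS2} for the limits of Lipschitz algorithms. We know of no earlier polynomial bound for $\nabla s=0$ in growing dimension.

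The setting is as follows. We identify $H^0(\C\Pa^m,\mathcal{O}(N))$ with the space $\cH$ of homogeneous polynomials of degree $N$ on $\C^{m+1}$. Throughout, $m\ge1$ and $N\ge3$; the case $N=2$ is the Takagi factorization of a matrix. The size of the input is
$$D=\dim\cH=\binom{N+m}{m}.$$
We give $\cH$ the unitarily invariant inner product with reproducing kernel $\langle z,w\rangle^N$, and $s$ is a standard complex Gaussian vector in $\cH$. This is the normalization of \cite{Ga}. The Morse index of a critical point is that of $\log\|s(z)\|_h^2$, and it lies between $m$ and $2m$. We write $\cC_k(s)$ for the set of critical points of index at most $m+k$.

Our model of computation is the one customary for Smale's problem. Arithmetic operations, comparisons and square roots of real numbers have unit cost, and so does drawing a standard Gaussian variable. A critical point is returned in the form of a \emph{certified approximation}. This is a point satisfying the explicit inequality \eqref{cert}, which guarantees that Newton's method started there converges quadratically to an exact critical point.

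Our first main result is the analogue of Smale's problem for the Chern connection.

\begin{theorem}\label{find}
There are a randomized algorithm and an absolute constant $C$ with the following property. For all $m\ge1$, $N\ge3$ and almost every $s\in\cH$, the algorithm halts almost surely and returns a certified approximation of a critical point of $s$. Its expected number of operations, averaged over the Gaussian section $s$, is at most $(mN)^CD^3$.
\end{theorem}

This says nothing about which critical point is found. Our second main result controls the law of the output for a given section.

\begin{theorem}\label{sample}
For every integer $k\ge0$ and every $\delta\in(0,1)$ there are a constant $C(k,\delta)$ and a randomized algorithm with the following property. For all $m\ge1$, $N\ge3$ and $s\in\cH$, the algorithm stops after at most $D^{C(k,\delta)}$ operations, and either reports failure or returns a certified approximation of a point of $\cC_k(s)$. Let $\mathcal L_s$ be the law of this point, failure being counted as one more outcome. Then for the Gaussian section $s$,
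$$\E\, d_{\mathrm{TV}}\big(\mathcal L_s,\ \mathrm{Unif}\,\cC_k(s)\big)\le\delta .$$
\end{theorem}

Almost surely $\cC_0(s)$ has at least $\frac12(N-1)^m$ points. These are the critical points whose values are described in {\sc Theorem} 1.2 of \cite{Ga}, and they include all the tachyon-free supersymmetric vacua in the sense of \cite{BMMW}. Both of our theorems are average-case statements, and neither is a result about finding local maxima of $\|s\|_h$.

Both proofs use the fact that the expected counts of \cite{Ba,Ga} are close to a topological lower bound, which holds for each generic section separately. This lets us pass from a section with a planted critical point to the given one. For {\sc Theorem} \ref{find} we plant a solution, as in \cite{BP}, and follow the solution curve through its turning points, as in Chow, Mallet-Paret and Yorke~\cite{CMY}. The topological bound forces a polynomial fraction of the curves to reach $s$.

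For {\sc Theorem} \ref{sample} we avoid the turning points. A unit vector $z$ is critical for $s$ exactly when the hypersurface defined by
\begin{equation}\label{target}
T(z)=s-s(z)\langle\,\cdot\,,z\rangle^N
\end{equation}
is singular at $z$. Following a singular member of a moving pencil of hypersurfaces is a holomorphic problem. We do not know the destination $T(z)$ in advance, so we steer a random pencil towards the value of $T$ at its current singular point, halving the noise at each of $O(\log D)$ stages. The singular point moves at speed about $\sqrt{m/N}$, so the destination drifts at speed about $\sqrt m\,|s(z)|$. By \cite{Ga}, $|s(z)|$ is of order $1/\sqrt m$ at the points we want. The two scales cancel, and each stage distorts the law by a factor of order one. The total distortion is polynomial and explicit, and rejection sampling removes it. Guided bridges and weights defined by a reversed experiment are standard in Monte Carlo simulation; see Delyon and Hu~\cite{DH} and Neal~\cite{Ne}.

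In {\sc Section} 2 we write the critical point equation in coordinates and give the topological bound. {\sc Section} 3 contains the estimates on the Wishart ensemble. {\sc Section} 4 treats random pencils, and {\sc Section} 5 the numerical subroutines. The two theorems are proved in {\sc Section} 6, and {\sc Section} 7 lists what is left open. The letters $C$ and $c$ denote positive absolute constants which may change from line to line.

\section{Critical points in local coordinates}

We represent points of $\C\Pa^m$ by unit vectors and use the metric $\dist(z,w)=\arccos|\langle z,w\rangle|$, of total volume $\pi^m/m!$. Put $u_z=\langle\,\cdot\,,z\rangle^N$. Then $\|u_z\|=1$ and $\langle s,u_z\rangle=s(z)$. Along a path of unit vectors with $\dot z\perp z$ we have $\|\frac{d}{dt}u_z\|=\sqrt N|\dot z|$.

Identify $z^\perp$ with $\C^m$ by an orthonormal basis and expand
$$f(y):=s(z+y)=W+\sqrt N\,F^Ty+\tfrac12\sqrt{N(N-1)}\;y^TZy+O(|y|^3).$$
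We write $F_s$ when the polynomial has to be specified. For Gaussian $s$, the variables $W,F,Z$ and the higher coefficients are independent. Both $W$ and $F$ are standard, and the symmetric matrix $Z$ has density proportional to $\exp(-\frac12\operatorname{Tr}ZZ^*)$; see {\sc Lemma} 4.4 of \cite{Ga}. Let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of $ZZ^*$, and set
$$x=\frac{N}{N-1}|W|^2,\qquad p(t)=\frac1{(m+1)!}\prod_{i=1}^m(\lambda_i-t),\qquad d=(m+1)(N-1)^m .$$
Since $N\ge3$ we have $x\le\frac32|W|^2$, and the density of $x$ is at most $e^{-x/2}$.

In the chart centered at $z$, the critical points are the zeros of
\begin{equation}\label{Phi}
\Phi(y)=\frac1{\sqrt N}\Big(\partial f(y)-\frac{Nf(y)\,\bar y}{1+|y|^2}\Big).
\end{equation}
We have $\Phi(0)=F$, and $D\Phi(0)$ is the real linear map $Hy=\sqrt{N-1}\,Zy-\sqrt N\,W\bar y$. By Takagi's factorization we may take $Z$ diagonal. This shows that
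\begin{equation}\label{sv}
H\text{ has singular values }\sqrt{N-1}\,\big|\sqrt{\lambda_i}\pm\sqrt x\big|,\qquad \det H=(N-1)^m(m+1)!\,p(x).
\end{equation}
At a critical point, the quadratic part of $\log|f|^2-N\log(1+|y|^2)$ has eigenvalues $\pm\sqrt{N(N-1)\lambda_i}/|W|-N$. Hence
\begin{equation}\label{index}
\Ind=m+\#\{i:\lambda_i<x\},
\end{equation}
and the sign of $\det H$ is $(-1)^{\Ind-m}$.

\begin{lemma}\label{kacrice}
Let $z$ be uniform, let $Q$ be standard Gaussian in the subspace of polynomials with $W=0$ and $F=0$ at $z$, and let $W$ be an independent standard complex Gaussian. For every measurable $g\ge0$ on $\cH\times\C\Pa^m$,
$$\E\sum_{z:\,\nabla s(z)=0}g(s,z)=d\;\E\big[\,|p(x)|\;g(Q+Wu_z,z)\big].$$
\end{lemma}

\begin{proof}
This is the Kac--Rice formula; see {\sc Theorem} 4.4 of \cite{DSZ1} and {\sc Section} 4 of \cite{Ga}. The density of $F$ at $0$ is $\pi^{-m}$, the volume is $\pi^m/m!$, and the Jacobian is given by \eqref{sv}.
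\end{proof}

\begin{lemma}\label{topology}
For almost every $s$ all critical points are nondegenerate, and
$$\Big|\sum_{z:\,\nabla s(z)=0}(-1)^{\Ind(z)}\Big|\ge\tfrac12(N-1)^m,\qquad |\cC_0(s)|\ge\tfrac12(N-1)^m .$$
\end{lemma}

\begin{proof}
By Sard's theorem, for almost every $s$ the hypersurface $\{s=0\}$ is smooth and $-\log\|s\|_h^2$ is a Morse exhaustion of its complement $\Omega$. The Milnor fiber $\{s=1\}\subset\C^{m+1}$ is homotopy equivalent to a wedge of $(N-1)^{m+1}$ spheres of dimension $m$ \cite{Mi}. The manifold $\Omega$ is its quotient by the free action of the $N$th roots of unity. So the rational homology of $\Omega$ lies in degrees $0$ and $m$, and
$$\chi(\Omega)=\frac{1+(-1)^m(N-1)^{m+1}}N,\qquad b_m(\Omega)=|\chi(\Omega)-1| .$$
Both $|\chi(\Omega)|$ and $b_m(\Omega)$ are at least
$$\frac{(N-1)^{m+1}-(N-1)^{m-1}}{N}=(N-2)(N-1)^{m-1}\ge\tfrac12(N-1)^m.$$
The lemma follows from the Morse relations.
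\end{proof}

\section{The Wishart ensemble and related estimates}

By {\sc Theorem} 3.1 and {\sc Proposition} 4.5 of \cite{Ga}, the unordered $\lambda_i$ have the law of the eigenvalues of $X^TX$, where $X$ is an $(m+1)\times m$ matrix of real standard Gaussians. Their density on $\R_+^m$ is
\begin{equation}\label{wishart}
\frac1{I_m}\prod_{i<j}|\lambda_i-\lambda_j|\;e^{-\sum_i\lambda_i/2},\qquad I_m=2^m\prod_{j=1}^mj!\,.
\end{equation}
The value of $I_m$ and the identity $\E\prod_i\lambda_i=(m+1)!$ are cases of the Laguerre form of Selberg's integral ({\sc Corollary} 2.5.9 of \cite{AGZ}). In particular $\E\,p(0)=1$.

We use two devices from \cite{Ga}. One is to shift all the eigenvalues together. The other, which goes back to \cite{Fy,ABC}, is to regard $x$ as an additional eigenvalue. Put
$$\Theta=\sup_{t\ge0}|p(t)|e^{-t/2}.$$

\begin{lemma}\label{moments}
We have $\E\big[p(0)\|Z^{-1}\|_{\HS}^2\big]=m/2$ and $\E\,\Theta^2\le Cm^7$. Moreover, $|p(t+im^{-2})|\le e^4\,\Theta\,e^{t/2}$ for all $t\ge0$.
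\end{lemma}

\begin{proof}
Shifting the variables in \eqref{wishart} gives $\E\prod_i(\lambda_i-t)_+=e^{-mt/2}(m+1)!$ for $t\geq0$. The first identity follows by differentiating at $t=0$.

Markov's inequality for polynomials on $[t,t+1]$ gives $|p'(t)|\le4m^2\Theta e^{t/2}$. By iteration $|p^{(j)}(t)|\le(4m^2)^j\Theta e^{t/2}$, and Taylor's formula gives the last assertion.

The same bound shows that $|p(t)|e^{-t/2}\ge\Theta/2$ on some interval of length $1/(10m^2)$. Therefore
$$c\,m^{-6}\,\E\,\Theta^2\le\E\iint_{\R_+^2}|t-t'|\,|p(t)p(t')|\,e^{-(t+t')/2}\,dt\,dt'=\frac{I_{m+2}}{(m+1)!^2\,I_m}=4(m+2).\qedhere$$
\end{proof}

For $K\ge1$, call a critical point \emph{$K$-typical} if $x\le K/m$ and $\min_i\lambda_i\ge1/(Km)$.

\begin{lemma}\label{typical}
The expected number of points of $\cC_k(s)$ which are not $K$-typical is at most $\epsilon_k(K)(N-1)^m$, where $\epsilon_k(K)$ is independent of $m$ and $N$ and tends to $0$ as $K\to\infty$. At a $K$-typical point of $\cC_k(s)$ we have $|p(x)|\le K^{2k}p(0)$.
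\end{lemma}

\begin{proof}
Let $\lambda'_1\le\dots\le\lambda'_{m+1}$ have the law \eqref{wishart} with $m+1$ in place of $m$. Apply {\sc Lemma} \ref{kacrice}, bound the density of $x$ by $e^{-x/2}$, and merge $x$ with the $\lambda_i$. By \eqref{index}, the expected number of atypical points of index $m+j$ is at most
$$\frac{d\,I_{m+1}}{(m+1)\,(m+1)!\,I_m}\;\Pa\Big(\lambda'_{j+1}>\frac Km\ \text{ or }\ \lambda'_1<\frac1{Km}\Big).$$
The constant in front equals $2(N-1)^m$. Shifting gives $\Pa(\lambda_1'>t)=e^{-(m+1)t/2}$, so the second event has probability at most $1/K$.

For the first event we use {\sc Theorem} 1.2 of Szarek~\cite{Sz}: for $l\le n/2$, the $l$th smallest singular value of an $n\times n$ standard Gaussian matrix exceeds $Cl/\sqrt n$ with probability at most $Ce^{-cl^2}$. Deleting a row, we see by interlacing that $\lambda'_{j+1}$ is at most the square of this singular value when $n=m+1$ and $l\ge j+2$. Hence the variables $m\lambda'_{j+1}$ are tight for each fixed $j$, which proves the first assertion.

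For the second, $|\lambda_i-x|\le\lambda_i$ if $\lambda_i\geq x$. For the remaining indices, at most $k$ in number, $|\lambda_i-x|\le x\le K^2\lambda_i$.
\end{proof}

\section{Singular members of a random pencil}

A \emph{pencil} is a pair $\bQ=(A,B)\in\cH^2$. For $\omega=[\omega':\omega'']\in\C\Pa^1$, represented by a unit vector, put
$$Q=\omega'A+\omega''B,\qquad Q^\perp=-\overline{\omega''}A+\overline{\omega'}B .$$
A \emph{root} of $\bQ$ is a pair $\xi=(z,\omega)\in\C\Pa^m\times\C\Pa^1$ such that $Q$ and its gradient vanish at $z$. The symbols $Z$ and $p$ then refer to $Q$ at $z$. In the chart $(y,v)\in\C^m\times\C$ centered at a pair $(z,\omega)$, the roots are the zeros of the holomorphic map
\begin{equation}\label{Psi}
\Psi(y,v)=\big(f_v(y),\,N^{-1/2}\partial f_v(y)\big),\qquad f_v(y)=(Q+vQ^\perp)(z+y).
\end{equation}
If the center is a root, then
\begin{equation}\label{DPsi}
D\Psi(0)(y,v)=\big(Q^\perp(z)\,v,\ \sqrt{N-1}\,Zy+F_{Q^\perp}v\big).
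\end{equation}

Let $\mu_0$ be the law of $(\bQ,\xi)$ when $\xi$ is uniform and $\bQ$ is a standard Gaussian pencil conditioned to have the root $\xi$. It can be sampled by an orthogonal projection.

\begin{lemma}\label{planted}
A standard Gaussian pencil almost surely has exactly $d$ roots, all nondegenerate. The joint law $\mu$ of the pencil and a uniformly chosen root has density $w=p(0)|Q^\perp(z)|^2$ with respect to $\mu_0$. If $\bQ$ and $\bG$ are independent standard Gaussian pencils, then almost surely all roots of all the pencils $\bQ\cos t+\bG\sin t$, $t\in\R$, are nondegenerate.
\end{lemma}

\begin{proof}
The pairs $(\bQ,\xi)$ form a vector bundle over $\C\Pa^m\times\C\Pa^1$ whose total space has the dimension of $\cH^2$. Its projection to $\cH^2$ is proper. The pencils with a degenerate root form an algebraic set $\Sigma$, which is not all of $\cH^2$ by Sard's theorem. Over the connected set $\cH^2\setminus\Sigma$ the projection is a finite covering.

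By \eqref{DPsi} the real Jacobian of $\Psi$ is $(N-1)^m(m+1)!\,w$. The Kac--Rice formula thus gives $\E\sum_\xi g(\bQ,\xi)=d\int gw\,d\mu_0$. Since $\int w\,d\mu_0=1$, the first two assertions follow. The third holds because $\Sigma$ has real codimension at least two.
\end{proof}

Fix an integer $J\ge2$. Put $\rho_0=1$ and, for $1\le j\le J$,
$$\sigma_j=2^{j-J},\qquad\rho_j=\sqrt{1-\sigma_j^2},\qquad\theta_j=\arccos(\rho_j/\rho_{j-1}),\qquad t_j=\theta_1+\dots+\theta_j .$$
Since $\sin\theta_j\le\sigma_j$, we have $t_j\le\pi\sigma_j$. Let $\bG_1,\dots,\bG_J$ be independent standard Gaussian pencils. Starting from a pencil $\bQ_0$ at time $t_0=0$, define
\begin{equation}\label{chain}
\bQ(t_{j-1}+t)=\bQ_{j-1}\cos t+\bG_j\sin t\quad(0\le t\le\theta_j),\qquad \bQ_j=(A_j,B_j)=\bQ(t_j).
\end{equation}
The $j$th arc is determined by its endpoints. Up to positive scalar factors, which do not affect roots, it is the segment joining them.

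In the \emph{stationary model}, $(\bQ_0,\xi_0)$ has law $\mu$ and is independent of the $\bG_j$. Let $\xi(t)=(z(t),\omega(t))$ be the continuation of the root $\xi_0$, and write $\xi_j=(z_j,\omega_j)=\xi(t_j)$. We choose the unit vectors $z(t)$ so that $\dot z\perp z$. Let $h(t)$ be the smallest singular value of \eqref{DPsi} at time $t$.

Put $\bX_j=(\bQ_0-\rho_j\bQ_j)/\sigma_j$. Let $\Pi_j$ be the orthogonal projection onto the span of $u_{z_j}$ and $u_{z_{j+1}}$, with $z_{J+1}=z_J$; it acts on both members of a pencil. Define
\begin{align*}
X_j&=\frac1{\sigma_j}\sqrt{\frac Nm}\int_0^{t_j}|\dot z|\,dt,&
Y_j&=\frac{|\bQ_j(z_j)|}{\sigma_j}\int_0^{t_j}|\dot\omega|\,dt,\\
U_j&=\|\Pi_j\bX_j\|,&
V&=\frac{|\bX_1(z_1)-\bX_1(z_0)|}{\sigma_1\sqrt m}.
\end{align*}

\begin{proposition}\label{speed}
In the stationary model $(\bQ(t),\xi(t))$ has law $\mu$ for every $t$, and $\E\,h(t)^{-2}\le m+1$. The second moments of $X_j$, $Y_j$, $U_j$ and $V$ are bounded by an absolute constant.
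\end{proposition}

\begin{proof}
Continuation is a bijection of roots. So, given the whole path of pencils, $\xi(t)$ is uniform among the roots of $\bQ(t)$. It follows that $(\bQ(t),\xi(t))$ has law $\mu$ and that $\dot\bQ(t)$ is an independent standard Gaussian pencil. For the same reason $\bX_j$, which is standard Gaussian and independent of $(\bQ_i)_{i\ge j}$, is independent of $(\bQ_i,\xi_i)_{i\ge j}$. Hence $\E\,U_j^2\le4$.

Fix $t$, and let $G,G^\perp$ be formed from $\dot\bQ(t)$ as $Q,Q^\perp$ are formed from $\bQ(t)$. By {\sc Lemma} \ref{planted} the variables
$$Z,\quad Q^\perp(z),\quad G(z),\quad F_{Q^\perp},\quad F_G,\quad F_{G^\perp}$$
are independent, and the last four are standard Gaussian. The variable $|Q^\perp(z)|^2$ has density $re^{-r}$ on $\R_+$. {\sc Lemma} \ref{moments} gives $\E\|Z^{-1}\|_{\HS}^2=m/2$. Inverting \eqref{DPsi}, we find
$$\E\|D\Psi(0)^{-1}\|_{\HS}^2=1+\frac m{N-1},$$
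which gives the bound on $h$. The velocity of the root is
$$\dot v=-\frac{G(z)}{Q^\perp(z)},\qquad\dot z=-\frac{Z^{-1}(F_G+\dot vF_{Q^\perp})}{\sqrt{N-1}},\qquad |\dot\omega|=|\dot v| .$$
Therefore $\E|\dot v|^2=1$, $\E|\dot v|^3\le C$ and $\E|\dot z|^2=m/(N-1)$. Minkowski's inequality and $t_j\le\pi\sigma_j$ bound $X_j$ in $L^2$ and $\sigma_j^{-1}\int_0^{t_j}|\dot\omega|\,dt$ in $L^3$. Since $|\bQ(z)|=|Q^\perp(z)|$ is bounded in $L^6$, H\"older's inequality bounds $Y_j$.

Finally, on the first arc $\bX_1=\bQ(t)\sin(\theta_1-t)-\dot\bQ(t)\cos(\theta_1-t)$. As $F_Q=0$,
$$\Big|\frac d{dt}\bX_1(z(t))\Big|\le\sqrt N\big(|F_{Q^\perp}^T\dot z|+|F_G^T\dot z|+|F_{G^\perp}^T\dot z|\big).$$
If $F'$ and $F''$ are standard complex Gaussian vectors, equal or independent, and $S$ is a fixed matrix, then $\E|F'^TSF''|^2\le2\|S\|_{\HS}^2$. So the right side has second moment at most $Cm$, and Minkowski's inequality bounds $V$.
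\end{proof}

\section{Newton's method and path following}

The material of this section is standard; compare \cite{AG,BC}. We record the form we need. All unit representatives and frames are chosen by a fixed rule, so the procedures below are deterministic.

Let $\Phi$ stand for either \eqref{Phi} or \eqref{Psi}, viewed as a real map. We allow the section or pencil to move along a circle $P_0\cos t+P_1\sin t$, and then $t$ is an additional variable. Put
$$L=C_0N^3\big(1+\|P_0\|^2+\|P_1\|^2\big)^{1/2},$$
omitting $P_1$ if nothing moves. For $P\in\cH$ the $i$th derivative at $w\in\C^{m+1}$ has norm at most $N^i\|P\|\,|w|^{N-i}$. So, for a suitable absolute constant $C_0$, we have $\|D\Phi\|\le L/N$ and $\|D^2\Phi\|\le L$ on the ball of radius $1/N$ in every chart. On this ball, changes of chart and of frame have bounded distortion. Hence the singular values of the Jacobian at a zero agree, up to absolute factors, with those in the chart centered at that zero.

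Let $t$ be fixed, and let $h$ be the smallest singular value of the Jacobian at the center of the chart. We call the center a \emph{certified approximation} if $h>0$ and
\begin{equation}\label{cert}
\beta:=|D\Phi(0)^{-1}\Phi(0)|\le\frac h{8L}.
\end{equation}
Kantorovich's theorem (\cite{OR}, {\sc Section} 12.6) then says that $\Phi$ has exactly one zero $\zeta$ with $|\zeta|\le h/(2L)$. This zero is nondegenerate, and the $n$th Newton iterate of $0$ is within $2^{2-2^n}\beta$ of it. Conversely, by Taylor's formula, every point within distance $c\,h(\zeta)/L$ of a nondegenerate zero $\zeta$ is a certified approximation of $\zeta$.

A \emph{step} consists of a bounded number of evaluations of $\Phi$ and $D\Phi$, together with linear algebra in dimension $O(m)$. It costs at most $(mN)^CD$ operations. When $t$ is a variable, $h$ still refers to the square Jacobian in the other variables. We write $\tilde h\geq h$ for the smallest singular value of the full Jacobian, which has one more column.

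\begin{lemma}\label{follow}
(1) There is a procedure which, given a certified approximation of a zero at one end of an interval of $t$, computes a certified approximation of its continuation to the other end. It terminates if and only if the zero continues nondegenerately over the interval, and it then takes at most $C\big(1+\int(L/h)^2\,dt\big)$ steps.

(2) Let $\gamma$ be a compact arc of zeros on which $\tilde h>0$, going from a known zero at $t=0$ to a zero $\zeta$ at $t=\pi/2$. Suppose that $h>0$ at both ends and that $0\le t\le\pi/2$ on $\gamma$. Then a certified approximation of a zero at $t=\pi/2$ can be computed in at most $C(1+\operatorname{cost}(\gamma))$ steps, where $\ell$ is arc length and
$$\operatorname{cost}(\gamma)=\int_\gamma\Big(\frac L{\tilde h}+\frac L{h+L|t-\pi/2|}\Big)\,d\ell .$$
\end{lemma}

\begin{proof}
Let $c_1$ be a small absolute constant. The step sizes below need only be computed up to a factor $2$.

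(1) After a bounded number of Newton iterations, the current center is within $c_1h/L$ of the zero. Changing $t$ by at most $c_1(h/L)^2$ changes $\Phi(0)$ by at most $c_1h^2/L$ and the Jacobian by at most $c_1h$. So the center stays certified for all these $t$, and the associated zeros form the continuation. We advance $t$ by this amount, or to the end of the interval if it is nearer, and repeat. During one advance $h$ changes by a bounded factor, so each advance except the last accounts for at least a fixed amount of the integral.

(2) Put $\hat h=\min(\tilde h,\,h+L|t-\pi/2|)$ and $r=c_1\hat h/L$, evaluated at the current center. Suppose that the center is within $c_1r$ of the curve. Let $e$ be a unit vector in the kernel of the full Jacobian. For $|\tau|\le r$, restrict $\Phi$ to the hyperplane $\tau e+e^\perp$. The point $\tau e$ is certified for this square system, with $\beta\le C(c_1r+Lr^2/\tilde h)\le Cc_1r$. So near the center the zero set is a single graph over the segment $[-r,r]e$, with slope $O(c_1)$.

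We move to the forward end of this segment, and make a bounded number of Newton iterations in its hyperplane to restore the hypothesis on the center. At the start, forward means the direction of increasing $t$. In a chart $\hat h$ is $2L$-Lipschitz. Hence $\gamma$ is traversed in at most $C(1+\int_\gamma L\hat h^{-1}d\ell)$ moves, and one of the centers is within $Cc_1h(\zeta)/L$ of $\zeta$. At each center we set $t=\pi/2$ and test \eqref{cert}. The test succeeds at that center, if not earlier.
\end{proof}

\section{Proof of the main results}

\subsection{Proof of Theorem \ref{find}}

A \emph{trial} goes as follows. Draw $z,Q,W$ as in {\sc Lemma} \ref{kacrice}, but with $\E|W|^2=4$, and put $G=Q+Wu_z$. Call $\nu$ the law of $(G,z)$. The point $z$ is critical for $G$. Set $s_t=G\cos t+s\sin t$, and run the procedure of {\sc Lemma} \ref{follow}(2) from $(z,0)$ along the curve $\{\nabla s_t=0\}$. The algorithm works in rounds $i=1,2,\dots$. Round $i$ consists of $C_1m^9$ independent trials, each stopped after $2^i$ steps. It halts at the first certified approximation of a critical point of $s$.

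For the analysis, first let $G$ be a standard Gaussian section independent of $s$. By Sard's theorem, almost surely
$$\Gamma=\{(z,t)\in\C\Pa^m\times[0,\pi/2]:\nabla s_t(z)=0\}$$
is a compact real analytic curve on which $\tilde h>0$, with $h>0$ at $t=0$ and $t=\pi/2$. It is the regular zero set of a section of an oriented bundle. So an arc of $\Gamma$ with both ends at $t=0$ joins points at which $\det H$ has opposite signs. Call an arc \emph{crossing} if it joins $t=0$ to $t=\pi/2$. By \eqref{index} and {\sc Lemma} \ref{topology}, there are at least $\frac12(N-1)^m$ crossing arcs.

\begin{lemma}\label{cost}
We have $\E\sum_{\gamma\ \mathrm{crossing}}\operatorname{cost}(\gamma)\le(mN)^CD^2(N-1)^m$.
\end{lemma}

\begin{proof}
On a crossing arc $t$ is analytic and not constant, so we may change variables from $\ell$ to $t$. Let $h=h_1\le h_2$ be the two smallest singular values of $H$, and let $\tilde H$ be the full Jacobian. Then
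$$\frac{d\ell}{|dt|}=\frac{\sqrt{\det\tilde H\tilde H^T}}{|\det H|}\le\frac{2L}{h_1}.$$
The quantity $\sqrt{\det\tilde H\tilde H^T}/\tilde h$ is the product of the $2m-1$ largest singular values of $\tilde H$. By interlacing it is at most $L|\det H|/(h_1h_2)$. Also $L/(h+L|t-\pi/2|)\le(L/h)^{1/2}|t-\pi/2|^{-1/2}$. The total cost is therefore at most
\begin{equation}\label{totalcost}
\int_0^{\pi/2}\sum_{z:\,\nabla s_t(z)=0}\Big(\frac{L^2}{h_1h_2}+\frac{2(L/h_1)^{3/2}}{|t-\pi/2|^{1/2}}\Big)dt .
\end{equation}

By \eqref{sv}, each of the two singular values attached to $\lambda_i$ is at least $|\lambda_i-x|/L$, and their product is at least $|\lambda_i-x|$. Passing from $x$ to $x+im^{-2}$ increases the modulus of each factor of $p$ and makes it at least $m^{-2}$. Thus {\sc Lemma} \ref{moments} gives
$$\frac{|p(x)|}{h_1h_2}\le CL^2m^4\,\Theta\,e^{x/2},\qquad\frac{|p(x)|}{h_1^{3/2}}\le CL^{3/2}m^2\,\Theta\,e^{x/2}\sum_i|\lambda_i-x|^{-1/2}.$$

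For fixed $t$, the sections $s_t$ and $\dot s_t$ are independent standard Gaussians. Apply {\sc Lemma} \ref{kacrice} to $s_t$, and note that
$$L\le C_0N^3(1+|W|)(1+\|Q\|+\|\dot s_t\|).$$
We integrate first over $W$, of which $\Theta$ and the $\lambda_i$ are independent. Since $e^{x/2}\le e^{3|W|^2/4}$, this integral converges, uniformly in the $\lambda_i$. So the mean of the sum in \eqref{totalcost} is at most
$$d\,(mN)^C\,|t-\pi/2|^{-1/2}\;\E\big[\Theta\,(1+\|Q\|+\|\dot s_t\|)^4\big].$$
By the Cauchy--Schwarz inequality the last expectation is at most $Cm^{7/2}D^2$. Integration over $t$ finishes the proof.
\end{proof}

Let $\tau(s)$ be the conditional mean, given $s$, of the total cost of the crossing arcs, divided by $(N-1)^m$. Call a critical point of $G$ \emph{good} if it starts a crossing arc of cost at most $4\tau(s)$. Given $s$, the mean number of crossing arcs of larger cost is at most $\frac14(N-1)^m$. So the mean number of good points is at least $\frac14(N-1)^m$.

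We compute this mean by {\sc Lemma} \ref{kacrice}. Changing the variance of $W$ from $1$ to $4$ introduces the density $4e^{-3|W|^2/4}$, and $e^{-3|W|^2/4}|p(x)|\le\Theta$. Hence, for almost every $s$,
$$\tfrac14(N-1)^m\le4d\int_{\mathrm{good}}\Theta\,d\nu\le C\,d\,m^{7/2}\,\nu(\mathrm{good})^{1/2}.$$
Thus $\nu(\mathrm{good})\ge c\,m^{-9}$. If $C_1$ is large, every round with $2^i\ge C(1+\tau(s))$ succeeds with probability at least $3/4$. The expected number of steps, given $s$, is then at most $Cm^9(1+\tau(s))$. The theorem follows from {\sc Lemma} \ref{cost} and the cost of a step. \qed

\subsection{The sampling algorithm}\label{algorithm}

The algorithm has two parameters, $R=D^a$ and $M$. The exponent $a$ will depend only on $k$ and $\delta$, and is always taken larger than a suitable absolute constant. Note that $D\ge\max(4,m,N)$. We use the notation of {\sc Section} 4 with $J=1+\lceil6\log_2R\rceil$, so that $\frac12R^{-6}\le\sigma_1\le R^{-6}$.

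Conditional laws of the $A_j$ and $B_j$ refer to the Gaussian chain \eqref{chain} started from a standard Gaussian pencil. They are explicit Gaussian laws with scalar covariance. Recall from \eqref{target} that $T(z)=s-s(z)u_z$. A \emph{trial} consists of five parts.

\begin{enumerate}
\item Draw $(\bQ_J,\xi_J)$ from $\mu_0$, and put $\tilde z_J=z_J$.

\item For $j=J-1,\dots,1$, put $T_{j+1}=T(\tilde z_{j+1})$. Draw $A_j$ from its law given $A_{j+1}$ and $A_0=T_{j+1}$. Draw $B_j$ from its law given $B_{j+1}$. Continue the root $\xi_{j+1}$ along the arc from $\bQ_{j+1}$ to $\bQ_j$ by {\sc Lemma} \ref{follow}(1). Call the resulting root $\xi_j=(z_j,\omega_j)$, and compute a certified approximation $(\tilde z_j,\tilde\omega_j)$ with error at most $R^{-20}$. Fail if the path following needs more than $R$ steps in all.

\item Draw $B_0$ from its law given $B_1$. Fail unless $\tilde z_1$ is a certified approximation of a critical point $z_0$ of $s$. Put $A_0=T_0=T(z_0)$. Then $\xi_0=(z_0,[1:0])$ is a root of $\bQ_0=(A_0,B_0)$.

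\item Fail unless the following tests are passed:
\begin{enumerate}
\item $\|s\|,\|\bQ_0\|,\dots,\|\bQ_J\|\le R$;
\item $h\ge1/R$, both for the critical point $z_0$ of $s$ and for the root $\xi_0$ of $\bQ_0$;
\item $\|\bQ_1-\bQ_0\|\le R^{-5}$ and $\dist(\xi_1,\xi_0)\le R^{-5}$;
\item $\Ind(z_0)\le m+k$.
\end{enumerate}

\item Put $\Lambda_j(T)=\|T-\rho_jA_j\|^2/\sigma_j^2$, and let $w_J$ be the value of $w$ at $(\bQ_J,\xi_J)$. Compute
\begin{equation}\label{weight}
\cW=w_J\,|B_0(z_0)|^2\exp\Big(\Lambda_J(T_0)-\Lambda_1(T_0)+\sum_{j=1}^{J-1}\big[\Lambda_j(T_{j+1})-\Lambda_{j+1}(T_{j+1})\big]\Big).
\end{equation}
Fail if $\cW>M$. Otherwise \emph{accept} $z_0$ with probability $\cW/M$.
\end{enumerate}

Parts (4) and (5) are carried out with an approximation of $z_0$ with error at most $R^{-20}$. We implement (a)--(c) with a margin: they are passed whenever they hold, and only if they hold up to a factor $2$. Given (a) and (b), formulas \eqref{sv} and \eqref{index} show that the index can be read off exactly at the approximate point.

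We have $\|T(z)-T(z')\|\le\sqrt N\,\|s\|\dist(z,z')$. So, under (a), moving a point by $R^{-20}$ changes each of the $2J$ terms of the exponent in \eqref{weight} by at most $C\sqrt NR^{-6}$. By (b) and \eqref{DPsi} we also have $|B_0(z_0)|\ge1/(2R)$. Thus $\cW$ is computed up to a factor $e^{1/R}$. For the same reason, $\cW$ differs by at most a factor $e^{1/R}$ from the quantity $\cW^\circ$ obtained by using the exact points $z_j$ in place of the $\tilde z_j$. A trial costs at most $R^C$ operations.

To analyze a trial we reverse it. Fix $s$ and a critical point $z$. In the \emph{reversed experiment} we put $A_0=T(z)$, and draw $B_0$ with density $|B_0(z)|^2$ with respect to the standard Gaussian law. We then run the chain \eqref{chain} and continue the root $(z,[1:0])$ up to a root $\xi_J$ of $\bQ_J$. The experiment fails if the root degenerates on the way. Otherwise it produces the same kind of \emph{data} as a trial, namely
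$$(\bQ_J,\xi_J,\bQ_{J-1},\dots,\bQ_1,B_0).$$
Apart from the final coin toss, all that happens in a trial is determined by its data. Let $\mathcal A_z$ be the set of data for which the trial reaches the coin toss with $z_0=z$. Let $q(z)$ be the probability that the reversed experiment produces data in $\mathcal A_z$.

\begin{lemma}\label{accept}
For every $s$ and every $z\in\cC_k(s)$, the probability that a trial accepts $z$ equals $q(z)/(dM)$ up to a factor $e^{1/R}$.
\end{lemma}

\begin{proof}
Let $\mathcal E_z$ be the set of data for which $\xi_J$ continues nondegenerately through all $J$ arcs to the root $(z,[1:0])$ of $(T(z),B_0)$. We first check that $\mathcal A_z\subset\mathcal E_z$. Only the arc between $\bQ_1$ and $\bQ_0$ is in question, and we may replace it by the segment. For each pencil on the segment, tests (a)--(c) give $L\le R^2$, $h\ge1/(4R)$ and $|\Psi(0)|\le2R^{-5}$ in the chart centered at $\xi_0$. So \eqref{cert} holds, and there is exactly one root within $R^{-3}/8$ of $\xi_0$ in this chart. It is nondegenerate and varies continuously, and by (c) it ends at $\xi_1$.

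Next we compute densities. The reference measure on data is the law of $(\bQ_J,\dots,\bQ_1,B_0)$ under the Gaussian chain, times the counting measure on the roots of $\bQ_J$. Under the chain, the density of $A_0$ given $A_j$ is
$$\varphi_j(T)=(\pi\sigma_j^2)^{-D}e^{-\Lambda_j(T)}.$$
Since $\rho_J=0$, $\varphi_J$ is also the unconditional density of $A_0$. By Bayes' formula and the Markov property, the law of $A_j$ given $A_{j+1}$ and $A_0=T$ has density $\varphi_j(T)/\varphi_{j+1}(T)$ with respect to its law given $A_{j+1}$. Each $T_{j+1}$ is determined before $A_j$ is drawn. So, by {\sc Lemma} \ref{planted}, the density on $\mathcal A_z$ of the data of a trial is
$$\frac1{d\,w_J}\prod_{j=1}^{J-1}\frac{\varphi_j(T_{j+1})}{\varphi_{j+1}(T_{j+1})}.$$
By Bayes' formula again, the data of the reversed experiment have density
$$|B_0(z)|^2\,\frac{\varphi_1(T(z))}{\varphi_J(T(z))}\,\mathbf 1_{\mathcal E_z}.$$
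On $\mathcal A_z$ the second density divided by the first equals $d\,\cW$, because each factor $(\pi\sigma_j^2)^{-D}$ occurs once above and once below. Hence in a trial $\E[\cW;\mathcal A_z]=q(z)/d$, and the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{sample}}

It remains to show that $q(z)$ is close to $1$ for most $z\in\cC_k(s)$, with $M$ polynomial in $D$. We first work under an auxiliary law.

Fix $K\ge1$ and define $\Pa^*$ as follows. The pair $(\bQ_0,\xi_0)$ has the law $\mu$ conditioned on $\omega_0=[1:0]$. The variable $W$ is independent and uniform in the disc $\{x\le K/m\}$. We put $s=A_0+Wu_{z_0}$, run the chain \eqref{chain}, and continue the root. By {\sc Lemma} \ref{planted}, given $(s,z_0)$ this is exactly the reversed experiment.

Applying one Haar distributed element of $U(2)$ to all the pencils, and correspondingly to their roots, turns $\Pa^*$ into the stationary model. The variables $X_j,Y_j,U_j,V,h(t),w_J$ and the norms of the pencils are invariant under this action. So {\sc Proposition} \ref{speed} bounds their moments under $\Pa^*$ as well.

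\begin{lemma}\label{logweight}
We have $\E^*\log_+\cW^\circ\le CKJ$.
\end{lemma}

\begin{proof}
In this proof $T_j=T(z_j)$ for all $0\le j\le J$. Let $\Xi_j=(A_0-\rho_jA_j)/\sigma_j$ be the first member of $\bX_j$, and put $r_j=T_j-T_0$. Since $s=A_0+Wu_{z_0}$ and $T_0=A_0$,
\begin{equation}\label{mismatch}
r_j=W\big(u_{z_0}-\langle u_{z_0},u_{z_j}\rangle u_{z_j}\big)-A_0(z_j)\,u_{z_j}.
\end{equation}
Since $|W|^2\le K/m$, the first term has norm at most
$$|W|\,\|u_{z_0}-u_{z_j}\|\le\sigma_j\sqrt KX_j .$$
For the second term, write $A_0(z_j)=\rho_jA_j(z_j)+\sigma_j\Xi_j(z_j)$. The member of $\bQ_j$ with parameter $\omega_j$ vanishes at $z_j$, and $\omega_0=[1:0]$. Hence
$$|A_j(z_j)|=|\bQ_j(z_j)|\sin\dist(\omega_j,\omega_0)\le\sigma_jY_j .$$
Altogether,
$$\|r_j\|\le\sigma_jE_j,\qquad\text{where }E_j=\sqrt KX_j+Y_j+U_j\text{ satisfies }\E^*E_j^2\le CK .$$

We regroup the exponent in \eqref{weight} as
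\begin{equation}\label{regroup}
\sum_{j=1}^{J-1}\big[\Lambda_j(T_{j+1})-\Lambda_j(T_j)\big]+\big[\Lambda_1(T_1)-\Lambda_1(T_0)\big]+\big[\Lambda_J(T_0)-\Lambda_J(T_J)\big],
\end{equation}
and use $\Lambda_j(T_i)=\|\Xi_j+r_i/\sigma_j\|^2$. The difference $r_{j+1}-r_j=s(z_j)u_{z_j}-s(z_{j+1})u_{z_{j+1}}$ lies in the range of $\Pi_j$. So the $j$th term of the sum is at most
$$4E_{j+1}^2+2U_j(E_j+2E_{j+1}).$$
By \eqref{mismatch}, $r_1$ is $W(u_{z_0}-u_{z_1})$ plus a multiple of $u_{z_1}$ of norm at most $\sigma_1(E_1+\sqrt KX_1)$. So the middle term of \eqref{regroup} is at most
$$E_1^2+2\sqrt K\,V+2U_1(E_1+\sqrt KX_1).$$
The last term equals $|s(z_J)|^2-|s(z_0)|^2$. Since $\Xi_J=A_0$, it is at most $(U_J+\sqrt K)^2$. Each of these $J+1$ bounds has mean at most $CK$.

Finally, $\E^*|B_0(z_0)|^2=2$, and $\E^*w_J=\int w^2d\mu_0\le2\,\E\,\Theta^2\le Cm^7$. By Jensen's inequality the two prefactors in \eqref{weight} contribute at most $C\log(2m)\le CJ$.
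\end{proof}

\begin{lemma}\label{pass}
For all $K\geq1$ and $\epsilon\in(0,1)$ there is $a_0=a_0(K,\epsilon)$ with the following property. If $a\ge a_0$ and $M=\exp(C_2KJ/\epsilon)$, where $C_2$ is a suitable absolute constant, then $\E^*[1-q(z_0)]\le2\epsilon$.
\end{lemma}

\begin{proof}
Suppose that the path following takes at most $R$ steps, that (a)--(c) hold, and that $\cW^\circ\le M/e$. By (a)--(c) and the remark after \eqref{cert}, $\tilde z_1$ is a certified approximation of $z_0$. So the data lie in $\mathcal A_{z_0}$ as soon as (d) holds. As (d) depends only on $(s,z_0)$ and holds on $\cC_k(s)$, we extend $q$ to the other critical points by omitting this test; it is this extension that is meant in the statement.

By {\sc Lemma} \ref{logweight} and Markov's inequality, $\Pa^*(\cW^\circ>M/e)\le\epsilon$. We claim that the probability that any other condition fails tends to $0$ as $a\to\infty$, uniformly in $m$ and $N$. Recall that $m,N\le D=R^{1/a}$, that $R\ge4^a$, and that $J\le C\log R$.

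On the $j$th arc $L$ is a constant $L_j$, and $\E^*\sum_jL_j^2\le CN^6DJ$. Also $\E^*\int_0^{t_J}h^{-2}dt\le Cm$. By {\sc Lemma} \ref{follow}(1) and Markov's inequality, this proves the claim for the number of steps. For (a), we have $\E^*\|\bQ_j\|^2=2D$ and $\|s\|\le\|\bQ_0\|+\sqrt K$. For the root in (b), we have $\E^*h(0)^{-2}\le m+1$. For the critical point in (b), recall that $x$ is uniform on $[0,K/m]$ and independent of the $\lambda_i$. So
$$\Pa^*\Big(\min_i\big|\sqrt{\lambda_i}-\sqrt x\big|<1/R\Big)\le4m^{3/2}/R,$$
and \eqref{sv} applies. Both quantities in (c) have mean at most $C\sigma_1\sqrt D\le C\sqrt D\,R^{-6}$, by \eqref{chain} and the velocity bounds in the proof of {\sc Proposition} \ref{speed}. This proves the claim.
\end{proof}

We now return to the Gaussian section. Apply {\sc Lemma} \ref{kacrice} to the function $1-q$ on the $K$-typical points of $\cC_k(s)$. There $|p(x)|\le K^{2k}p(0)$ by {\sc Lemma} \ref{typical}, and the density of $x$ is at most $1$. Weighting the law of $(Q,z)$ by $p(0)$ gives the law of $(A_0,z_0)$ under $\Pa^*$. Hence
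\begin{align*}
\E\sum_{z\in\cC_k(s)}\big(1-q(z)\big)&\le\epsilon_k(K)(N-1)^m+d\,K^{2k}\,\frac Km\,\E^*[1-q(z_0)]\\
&\le\big(\epsilon_k(K)+4\epsilon K^{2k+1}\big)(N-1)^m .
\end{align*}
Choose first $K$ and then $\epsilon$ so that the last bracket is at most $\delta/16$. Then choose $a\geq a_0$ so large that $e^{2/R}-1\le\delta/4$. Since $J\le Ca\log D$, both $R$ and $M$ are at most $D^{C(k,\delta)}$.

Let $b(s)$ be the average of $1-q$ over $\cC_k(s)$. By {\sc Lemma} \ref{topology}, $|\cC_k(s)|\ge\frac12(N-1)^m$ almost surely, and therefore
$$\E\,b(s)\le\delta/8 .$$
The algorithm runs $\lceil8(m+1)M\log(4/\delta)\rceil$ independent trials and returns the point $\tilde z_1$ of the first one that accepts. Its cost is as claimed.

Suppose that $b(s)\le\frac12$. By {\sc Lemma} \ref{accept}, a trial accepts with probability at least
$$\frac{|\cC_k(s)|}{4dM}\ge\frac1{8(m+1)M}.$$
So the algorithm fails with probability at most $\delta/4$. Given success, the law of the output is within a factor $e^{2/R}$ of the law proportional to $q$. Since $q\le1$, the latter gives each $z$ mass at least $q(z)/|\cC_k(s)|$. Its total variation distance from the uniform law is thus at most $b(s)$. We conclude that
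$$\E\,d_{\mathrm{TV}}\big(\mathcal L_s,\mathrm{Unif}\,\cC_k(s)\big)\le\Pa\big(b(s)>\tfrac12\big)+\frac\delta4+\frac\delta4+\E\,b(s)\le\delta .$$
This proves {\sc Theorem} \ref{sample}. \qed

\section{Higher indices}

Two questions are left open. The first is whether the exponent in {\sc Theorem} \ref{sample} can be made independent of $\delta$. Our bound for the displacement of the singular point is the length of its path, and it ignores any cancellation along the way.

The second concerns indices far from $m$. The proof of {\sc Lemma} \ref{logweight} needs $m|s(z)|^2$ to be bounded. By \cite{Ga}, at a critical point whose index exceeds $m$ by a positive proportion of $m$, the value $|s(z)|^2$ is typically of order $m$. Our argument then gives nothing, and we do not know whether such points can be sampled in polynomial time.

\end{document}
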